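# Sliced Dimension Reduction with Outliers Chosen Independently of the Directions: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Huber's contamination model, no version of Sliced Inverse Regression is uniformly consistent. We determine what is possible when the contaminating distribution is arbitrary, in both regressors and response, but is fixed before the dimension reduction space is drawn uniformly at random. The regular regressors are standard normal in $\mathbb R^d$, the response is observed through finitely many slices with smooth slice probabilities, and $n=d^{\kappa+o(1)}$ for a non-integer $\kappa>2$. Under a rank condition on the inverse moments, and for contamination fractions below an explicit threshold, the contamination bias disappears and the asymptotic minimax risk is exactly $Vd/n$. The constant $V$ is a least favourable inverse Fisher information from which the first $\lfloor\kappa\rfloor$ inverse moments have been projected out. A polynomial time procedure comes arbitrarily close to it. The procedure is given the number of directions and the contamination fraction, but not the link. For one direction the threshold is sharp.

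AMS 2020 Subject Classifications: Primary 62F35; secondary 62H12, 62C20.
Key words: Dimension reduction; Outliers; Minimax variance; Spherical harmonics.

## 1 Introduction

A regression with many explanatory variables remains tractable if the response depends on them only through a few linear combinations. Li (1991) expressed this by the model

$$y=g(B'x,e),\tag{1.1}$$

where $B$ is a $d\times K$ matrix, $e$ is an independent error and the link $g$ is unknown. The columns of $B$ span the effective dimension reduction (edr) space. Sliced Inverse Regression (SIR) estimates it from the means of $x$ within slices of the range of $y$.

Gather, Hilker and Becker (1998) showed that one bad design point can ruin SIR, and they replaced its components by robust estimators. They questioned Li's suggestion that such points can simply be screened out. They also left open the breakdown of the estimated directions themselves, and the conflict between bias and efficiency.

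In the usual worst case formulation the bias cannot be removed. A fraction $\varepsilon$ of outliers makes parameters at a distance of order $\varepsilon$ indistinguishable (Chen, Gao and Ren, 2018). Accordingly, recent guarantees for single index models with corrupted regressors contain an error term that does not decrease with $n$ (Das, Chatterjee and Batra, 2026). Consistency in linear regression is known when the regressors are clean. The rate is parametric for oblivious response outliers (Bhatia et al., 2017; d'Orsi, Novikov and Steurer, 2021) and logarithmic for adaptive ones (Diakonikolas et al., 2026). Huber's (1964) minimax variance theory avoids the bias by assuming symmetric contamination; see Donoho and Montanari (2015) for its behaviour in high dimension.

The least favourable outliers in the worst case formulation depend on the true parameter. So do the outliers in the two sensitivity theorems of Gather et al. This suggests treating outliers as Hall and Li (1993) treated the design condition of SIR, by asking what holds for *most* edr spaces. We allow any contaminating distribution, with arbitrary leverage points and no symmetry, and average the risk over $B$. We call such outliers *blind*.

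For a standard normal design and a sliced response we solve the resulting minimax problem, including its constant. This requires $n=d^{\kappa+o(1)}$ with non-integer $\kappa>2$, smooth slice probabilities, a rank condition, and $\varepsilon$ below an explicit threshold. The answer has two sides. Blind outliers erase the local information in the first $\lfloor\kappa\rfloor$ inverse moments, which include those used by SIR and its second moment variants. After a screening of the design points, however, they affect all higher inverse moments only as independent noise would.

Section 2 gives the lower bounds. Section 3 describes the screening rule, and Section 4 a procedure that attains the bound. Section 5 contains an example and the limitations of the result. Proofs are in the Appendix.

## 2 Sensitivity of all procedures to blind outliers

We identify $y$ with the number of its slice, the $H$ slices being fixed in advance. Under $P_B$,

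$$x\sim N(0,I_d),\qquad P(y=h\mid x)=f_h(B'x),\quad h=1,\dots,H,$$

where $B'B=I_K$. Let $Z\sim N(0,I_K)$. Throughout we assume:

**(R1)** Each $f_h$ is continuously differentiable, with $Ef_h(Z)>0$ and $E|\nabla f_h(Z)|^2<\infty$. There is no $a\ne0$ such that $a'\nabla f_h\equiv0$ for all $h$.

A distribution $Q$ on $\mathbb R^d\times\{1,\dots,H\}$ is fixed first. Then $B$ is drawn uniformly, and we observe $n$ independent pairs from

$$(1-\varepsilon)P_B+\varepsilon Q,\qquad 0<\varepsilon<1.\tag{2.1}$$

Observations from $P_B$ are called regular. We keep $K,H,f,\varepsilon$ fixed and let $d\to\infty$ with

$$\log n/\log d\to\kappa\in(k,k+1),\qquad k\ge1\text{ an integer}.$$

For an estimate $\widehat B$ with orthonormal columns, let $\varrho_1,\dots,\varrho_K$ be the canonical correlations between $\widehat B'x$ and $B'x$. The loss and the risk are

$$L=\sum_{j=1}^K(1-\varrho_j^2),\qquad \mathcal R_\tau(\widehat B)=\sup_Q E\min\Big\{\frac nd L,\ \tau\Big\}.$$

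The expectation includes the average over $B$. As is usual in asymptotic minimax theory, the truncation level $\tau$ tends to infinity last.

**Definition 2.1** *Let $q=(q_1,\dots,q_H)$ be a probability vector with positive entries, and put $m_h=(1-\varepsilon)f_h+\varepsilon q_h$. Let $r_h$ be the $K$-vector of polynomials of degree at most $k-1$ that minimizes $E\{|(1-\varepsilon)\nabla f_h-r_h|^2/m_h\}(Z)$. With $g_h=(1-\varepsilon)\nabla f_h-r_h$, define*

$$\mathcal I_k(q)=\sum_{h=1}^HE\,\frac{g_h(Z)g_h(Z)'}{m_h(Z)},\qquad V_k=\sup_q\ \operatorname{tr}\mathcal I_k(q)^{-1}.$$

This is an efficient information matrix in the sense of Bickel et al. (1993), with polynomial nuisance scores. A bounded function that is polynomial on a line is constant on it. Hence (R1) and $m_h\le1$ imply $V_k<\infty$. The sequence $V_k$ is nondecreasing, and it tends to infinity because polynomials are dense.

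**Theorem 2.2** *Every sequence of estimators, even if $f$ is known, satisfies*

$$\lim_{\tau\to\infty}\liminf_{d\to\infty}\mathcal R_\tau(\widehat B)\ge V_k .$$

Blind outliers can also imitate the model along other directions. To measure how many are needed, consider all representations

$$f_h(z)=f_{1h}(z_1)+f_{2h}(z_2),\qquad f_{1h},f_{2h}\ge0,\quad h=1,\dots,H.$$

Here $z=(z_1,z_2)$ in some orthonormal coordinates, $\dim z_2\ge1$, and $z_1$ may be void. Let $s$ be the infimum of $\sum_hEf_{2h}(Z_2)$ over these representations.

We have $0<s\le1$. Indeed, the sum is at least $\frac12\sum_hE|f_h-E(f_h\mid Z_1)|$, which is positive and continuous on the compact set of splittings. For $K=1$,

$$s=1-\sum_h\inf_zf_h(z).$$

**Theorem 2.3** *Let $K=1$ or $s=1$. If $\varepsilon\ge s/(1+s)$, then every sequence of estimators has $\liminf_d\sup_QEL\ge K/2$, whatever the sample size.*

## 3 Screening the design points

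We project the regressors onto the sphere $\mathbb S$ of radius $\sqrt d$, putting $u_i=\sqrt d\,x_i/|x_i|$. Points with $x_i=0$ are rejected.

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, with dimension $N_l\asymp d^l$. Let $G_l$ be the corresponding Gegenbauer polynomial, normalized by $G_l(1)=1$. Norms of functions on $\mathbb S$ refer to the uniform probability measure. Dai and Xu (2013) contains the standard facts that we use. We write $\widetilde O(a)$ for a quantity bounded by $a$ times a fixed power of $\log d$.

Put

$$l_0=4(k+1),\qquad R=(\log d)^{2l_0},\qquad \rho_l=n/N_l,\qquad \theta_l^{-1}=R^2(\sqrt{\rho_l}+\rho_l).$$

The points are examined one at a time. Let $D_l$ be the matrix $(G_l(u_i'u_j/d))$ of the points accepted so far, with its diagonal set to zero. For the next point $u$, let $w_l$ be the vector $(G_l(u'u_j/d))_j$ over the accepted points. We accept $u$ if both of the following hold.

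**(S1)** $|u'u_j|\le d^{3/4}$ for every accepted $u_j$.

**(S2)** For $1\le l\le l_0$,

$$|w_l|^2\le R\rho_l,\qquad w_l'e^{\theta_lD_l}w_l\le \frac R{N_l}\operatorname{tr}\{e^{\theta_lD_l}(I+D_l)\}.$$

The responses are not used. From now on, $\operatorname{Ave}$ denotes the sum over the accepted points divided by $n$.

**Lemma 3.1** *Let $\Lambda_l$ be the largest eigenvalue of the final matrix $I+D_l$.*

*1. For every data set, $\Lambda_l=\widetilde O(n/d^l)$ for $l\le k$, and $\sup_{l>k}\Lambda_l\le1+o(1)$. Moreover, $\sup_{|v|=1}\operatorname{Ave}(v'u_i)^{2k}=\widetilde O(1)$.*

*2. With probability tending to one, uniformly in $Q$, all regular observations are accepted.*

**Lemma 3.2** *Fix the accepted points, and let $O$ be a uniformly distributed orthogonal matrix. Let $F_i$ be square integrable vector valued functions on $\mathbb S$, with components $F_{i,l}$ in $\mathcal H_l$. Then*

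$$E\Big|\sum_iF_i(O'u_i)\Big|^2=\sum_l\sum_{i,j}G_l(u_i'u_j/d)\langle F_{i,l},F_{j,l}\rangle\le\sum_l\Lambda_l\sum_i\|F_{i,l}\|^2 .$$

Thus, for functions without components of degree at most $k$, the accepted outliers contribute asymptotically no more variance than independent points would. Part 2 of Lemma 3.1 is also essential, since rejecting regular points could itself cause a bias.

The rule uses the spectral potential method; compare Batson, Spielman and Srivastava (2012) and, for outlier scores, Dong, Hopkins and Li (2019). For independent uniform points, the smallness of $D_l$ when $n\ll d^l$ is due to Ghorbani et al. (2021).

## 4 A procedure that attains the bound

Let $k\ge2$. Write $C_{l,h}=E\{f_h(Z)He_l(Z)\}$ for the inverse moment of order $l$, where $He_l$ is the Hermite tensor. A family of symmetric tensors *covers* $\mathbb R^K$ if no $a\neq0$ has zero contraction with all of them. We need the following rank condition.

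**(R2)** Each of the families $\{C_{l,h}:2\le l\le k,\ h\le H\}$ and $\{C_{l,h}:3\le l\le k+1,\ h\le H\}$ covers $\mathbb R^K$.

Every $f$ satisfying (R1) satisfies (R2) for all large $k$. Otherwise, for some $a\ne0$, all $a'\nabla f_h$ would be polynomials and hence zero. Higher inverse moments are used for learning index models by Damian, Lee and Bruna (2025) and Diakonikolas et al. (2025). The random contraction in step 3 below is borrowed from tensor decomposition; see Leurgans, Ross and Abel (1993).

For a symmetric tensor $T$ of order $l$, let $[T]$ be its $d\times d^{l-1}$ unfolding and $T(v)$ its contraction with $v$. Let $Y_l(u)$ be the traceless part of $u^{\otimes l}$. The procedure has one tuning integer $J$ and five steps.

**1. Screening.** Apply (S1) and (S2). Compute $T_{l,h}=\operatorname{Ave}1\{y_i=h\}Y_l(u_i)$ for $2\le l\le k+1$.

**2. Preliminary reduction.** Let $\mathcal V$ be spanned by the eigenvectors of

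$$M_1=\sum_{l=2}^k\sum_h[T_{l,h}][T_{l,h}]'$$

whose eigenvalues are at least $1/\log d$. Let $T^{\mathcal V}_{l,h}$ be $T_{l,h}$ with every index projected onto $\mathcal V$.

**3. Separation.** Draw independent $\xi_1,\dots,\xi_K\sim N(0,I_d)$. Compute an orthonormal basis of $\mathcal V$ consisting of eigenvectors of

$$M_2=\sum_{l=3}^{k+1}\sum_h\sum_{j=1}^K[T_{l,h}^{\mathcal V}(\xi_j)][T_{l,h}^{\mathcal V}(\xi_j)]'.$$

Each choice of $K$ basis vectors gives a candidate matrix $F$.

**4. Selection.** Let $\mu_F$ be the measure with mass $1/n$ at each accepted $(F'u_i,y_i)$. Let $\mathcal D$ be the set of subprobability measures of the form

$$\mu_1(dt_1,h)\gamma(dt_2)+\gamma(dt_1)\mu_2(dt_2,h).$$

Here $\gamma$ is standard normal, $(t_1,t_2)$ is a partition of the $K$ coordinates with $\dim t_2\ge1$, and $\mu_1,\mu_2$ are nonnegative measures, the mass of $\mu_2$ being at most $\varepsilon$. Compute $\delta(\mu_F,\mathcal D)$ to within $1/J$, and let $\widehat B_0$ be a candidate maximizing the result.

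The metric is $\delta(\mu,\tilde\mu)=\sum_j2^{-j}|\int\varphi_j\,d(\mu-\tilde\mu)|$. The $\varphi_j$ are fixed, compactly supported, 1-Lipschitz and bounded by one, and their span is uniformly dense in the continuous functions vanishing at infinity.

**5. Refinement.** Let $\Psi_d$ consist of the functions $\phi(z)=p(z)e^{-|z|^2/4}$, with $p$ a polynomial of degree at most $J$, such that

$$E\{(d-|z|^2)\phi(z)r(z)\}=0\quad\text{for all polynomials $r$ of degree at most }k-1.\tag{4.1}$$

In (4.1), $z$ consists of $K$ coordinates of a uniform point of $\mathbb S$. Put $\hat z_i=\widehat B_0'u_i$. Choose $\widehat\psi_1,\dots,\widehat\psi_H\in\Psi_d^K$ to minimize $\operatorname{Ave}|\psi_{y_i}(\hat z_i)|^2$ subject to

$$\operatorname{Ave}\{\hat z_i\psi_{y_i}(\hat z_i)'-\nabla\psi_{y_i}(\hat z_i)\}=I_K,\qquad(\nabla\psi)_{ab}=\partial_a\psi_b .$$

Define

$$S(\widetilde B)=\operatorname{Ave}\,(I-\widetilde B\widetilde B')u_i\,\widehat\psi_{y_i}(\widetilde B'u_i)'.$$

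Let $\widehat B_{t+1}$ be the orthonormal basis of the column space of $\widehat B_t+S(\widehat B_t)$ that is nearest to $\widehat B_0$. Return the iterate $\widehat B$ obtained after $\lceil\log_2n\rceil+1$ steps.

If a step is undefined, the output is arbitrary. For fixed $k,K,H,J$, the procedure takes polynomially many arithmetic operations, function evaluations and spectral decompositions. In step 4, finitely many $\varphi_j$ and a finite net of $\mathcal D$ suffice, independently of $d$ and $n$.

**Theorem 4.1** *Let $k\ge2$, assume (R1) and (R2), and let $0<\varepsilon<s/(1+s)$. For every $\eta>0$ there is $J_0=J_0(f,\varepsilon,k,\eta)$ such that, for each fixed $J\ge J_0$ and each $\tau$,*

$$\limsup_{d\to\infty}\mathcal R_\tau(\widehat B)\le V_k+\eta .$$

Together with Theorem 2.2, this gives the main result.

**Corollary 4.2** *Under the assumptions of Theorem 4.1,*

$$\lim_{\tau\to\infty}\liminf_{d\to\infty}\inf_{\widehat B}\mathcal R_\tau(\widehat B)=\lim_{\tau\to\infty}\limsup_{d\to\infty}\inf_{\widehat B}\mathcal R_\tau(\widehat B)=V_k .$$

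**Remark 4.3** *1. The prior on $B$ can be read as a measure of exceptional sets. Take any sequence $Q_d$ and any $a_d\to\infty$. By Markov's inequality, for all $B$ outside a set of vanishing measure, $L\le a_dd/n$ with probability tending to one.*

*2. If $K=1$ or $s=1$, Theorems 2.3 and 4.1 identify $s/(1+s)$ as the exact contamination fraction at which consistent estimation of the directions ends.*

## 5 An example and limitations

For $K=1$, put $\iota_k=\sum_h\sum_{l>k}C_{l,h}^2/(l-1)!$. The bound $m_h\le1$ and the choice $q_h=1/H$ give

$$\frac{\varepsilon}{H(1-\varepsilon)^2\iota_k}\le V_k\le\frac1{(1-\varepsilon)^2\iota_k}.$$

So the order of the risk is determined by the inverse moments of order greater than $k$.

As an example, slice $y^*=\rho\,\beta'x+\sqrt{1-\rho^2}\,e$ at its population quartiles, where $e$ is standard normal and $0<\rho<1$. With $\varphi$ the standard normal density,

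$$E\{He_l(\beta'x)1(y^*>t)\}=\rho^lHe_{l-1}(t)\varphi(t).$$

Hence (R2) holds for every $k\ge2$. Since $\inf f_h=0$ for all $h$, we have $s=1$. Any fraction $\varepsilon<1/2$ of blind outliers therefore permits estimation at the parametric rate, however small the fixed value of $\rho$. By contrast, outliers that depend on $\beta$ can make orthogonal directions indistinguishable once $\rho$ is small compared with $\varepsilon$.

The price is paid in efficiency. If $He_k$ does not vanish at all three cut points, then $V_k\asymp\rho^{-2(k+1)}$ as $\rho\to0$. Without contamination, the inverse information is of order $\rho^{-2}$.

We have assumed a normal design with known mean and covariance, and known $K$ and $\varepsilon$. The upper bound does not cover $\kappa\le2$ or integer $\kappa$. For a real response, the lower bound concerns procedures that use only the given slices. Contamination constructed from the true directions, as in the simulations of Gather et al., is outside model (2.1). We make no claim about performance in small samples.

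## Appendix: Proofs

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm of a matrix or an unfolding. Let $O=(b_1,\dots,b_d)$ be uniform on the orthogonal group, $B=(b_1,\dots,b_K)$ and $\Pi=BB'$.

### Proof of Theorem 2.2

We use integration by parts in the manner of the van Trees inequality (Gill and Levit, 1995). Fix $q$, and write $\mathcal I=\mathcal I_k(q)$ and $v=\operatorname{tr}\mathcal I^{-1}$.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$ with mean zero under $N(0,I_d)$, equipped with the $L^2$ inner product. Independently of $O$, draw independent $p_1,\dots,p_H$ from $N(0,\sigma^2I)$ on $\mathcal P$, where $\sigma^2=d^{-(k+\kappa)/2}$. Since $\dim\mathcal P=O(d^k)$, the $L^2$ norms of the $p_h$ tend to zero in mean square. Also $\sigma^{-2}=o(n)$.

Let $\omega(t)=1+\frac12\sin2t$. Choose $Q$ so that one observation has density

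$$M(x,h)=(1-\varepsilon)f_h(B'x)+\varepsilon q_h\frac{\omega(p_h(x))}{\int\omega(p_h)\,dN(0,I_d)}\ \ge\ \frac{\varepsilon q_h}3$$

with respect to $N(0,I_d)$ and counting measure. This $Q$ is independent of $B$. It suffices to bound the resulting Bayes risk $\mathcal R\le\mathcal R_\tau$ from below.

Let $a_c$ be column $c$ of $\mathcal I^{-1}$. For $j>K$ and $c\le K$, let $\partial_{jc}$ denote differentiation along the vector field

$$\dot B=b_ja_c',\qquad\dot b_j=-Ba_c,\qquad\dot p_h(x)=-\frac{(b_j'x)\,a_c'r_h(B'x)}{\varepsilon q_h},$$

the other columns of $O$ being fixed. Note that $\dot p_h\in\mathcal P$. The field rotates $O$ and translates $p$ by an amount depending only on $O$. It therefore preserves the product of Haar and Lebesgue measure.

Let $S_{jc}$ be $\partial_{jc}$ of the log joint density of $O$, $p$ and the data. We have $p_h(x)\to0$ in probability, $\omega(0)=\omega'(0)=1$, and $\omega'$ is bounded. By dominated convergence, in mean square,

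$$M(x,h)-m_h(B'x)\to0,\qquad \partial_{jc}M(x,h)-(b_j'x)\,a_c'g_h(B'x)\to0 .$$

Each observation thus contributes $a_c'\mathcal Ia_c+o(1)$ to $ES_{jc}^2$, and the prior contributes $O(\sigma^{-2})$. These contributions are uncorrelated and do not depend on $j$. Hence

$$\sum_{j,c}ES_{jc}^2=(v+o(1))\,nd.\tag{A.1}$$

Put $\widehat\Pi=\widehat B\widehat B'$ and $e_{jc}=b_j'\widehat\Pi b_c$. Then $L=K-\operatorname{tr}B'\widehat\Pi B$ and $\sum e_{jc}^2\le L$. Differentiating with the data held fixed gives

$$\sum_{j,c}\partial_{jc}e_{jc}=-(d-K)\operatorname{tr}(\mathcal I^{-1}B'\widehat\Pi B)+vL,\qquad \sum_{j,c}e_{jc}\,\partial_{jc}L=O(L).$$

Let $\chi=\chi_0(nL/(\tau d))$, where $\chi_0$ is smooth with values in $[0,1]$, equals one on $[0,\frac12]$ and vanishes on $[1,\infty)$. Where $\chi\neq0$ we have $B'\widehat\Pi B=I_K+o(1)$. Integration by parts therefore yields

$$\sum_{j,c}E(\chi e_{jc}S_{jc})=-\sum_{j,c}E\,\partial_{jc}(\chi e_{jc})=dv\,E\chi+o(d).$$

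Now $E\chi^2\sum e_{jc}^2\le(d/n)\mathcal R$. The Cauchy–Schwarz inequality and (A.1) give $\mathcal R\ge v(E\chi)^2-o(1)$. Markov's inequality gives $E\chi\ge1-2\mathcal R/\tau$. Thus, for $\tau>2v$,

$$\liminf\mathcal R\ge v(1-2v/\tau)^2.$$

Let $\tau\to\infty$ and take the supremum over $q$. $\square$

### Proof of Theorem 2.3

Write $f_h=c_h+f_{2h}$, with $c_h=\inf f_h$ if $K=1$ and $c_h=0$ otherwise. Then $f_{2h}\geq0$ and $\sum_hf_{2h}\equiv s$. Let $\widetilde B$ be an independent copy of $B$, and give $\varepsilon Q$ the density

$$(1-\varepsilon)f_{2h}(\widetilde B'x)+\{\varepsilon-(1-\varepsilon)s\}/H .$$

This is nonnegative by assumption. The law of the sample is symmetric in $B$ and $\widetilde B$, so

$$2EL=2K-E\operatorname{tr}\widehat\Pi(\Pi+\widetilde B\widetilde B')\ge 2K-K\,E\|\Pi+\widetilde B\widetilde B'\|=K-o(1).\qquad\square$$

### Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1, part 1.* Fix $1\le l\le l_0$ and omit this index. Let $\lambda\ge0$ be the largest eigenvalue of the final $D$. By interlacing, it bounds the eigenvalues of all earlier ones.

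Accepting a point replaces $D$ by $(D\oplus0)+we'+ew'$, where $e$ is the new coordinate vector. By (S2), $\theta|w|\le1$. We apply the Golden–Thompson inequality $\operatorname{tr}e^{A_1+A_2}\le\operatorname{tr}e^{A_1}e^{A_2}$ to the potential $W=\operatorname{tr}e^{\theta D}$. Its new value is at most

$$W+1+(\cosh\theta|w|-1)\Big(1+\frac{w'e^{\theta D}w}{|w|^2}\Big)\le W+2+\theta^2w'e^{\theta D}w\le\Big(1+\frac{\theta^2R(1+\lambda)}N\Big)W+2 .$$

Consequently $e^{\theta\lambda}\le2n\exp\{\theta^2R\rho(1+\lambda)\}$. Since $\theta R\rho\le\min(1,\sqrt\rho)/R$, it follows that $\lambda=\widetilde O(\sqrt\rho+\rho)$. This proves the eigenvalue bounds for $l\le l_0$; the case $l=0$ is trivial.

For $l>l_0$ we use Laplace's formula $G_l(t)=E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The modulus of the base is at most one. For $|t|\le d^{-1/4}$ we therefore have

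$$|G_l(t)|\le E(t^2+\zeta^2)^{l_0/2}=O(d^{-k-1}).$$

By (S1), $\|D_l\|=O(nd^{-k-1})=o(1)$, uniformly in $l>l_0$.

Finally, the addition formula gives $\operatorname{Ave}p(u_i)^2\le N_l\Lambda_l\|p\|^2/n$ for $p\in\mathcal H_l$. Apply this to the harmonic components of $(v'u)^k$, whose $L^2$ norm is bounded.

*Lemma 3.1, part 2.* A regular point $u$ is uniform on $\mathbb S$ and independent of the earlier points. It violates (S1) with probability at most $2ne^{-\sqrt d/2}$.

Given the earlier points, $Ew_lw_l'=(I+D_l)/N_l$. Each left side in (S2) is thus a sum of squares of elements of $\mathcal H_l$, with mean at most $1/R$ times the right side. Beckner's (1992) inequality states that $\|p\|_{L^r}\le(r-1)^{l/2}\|p\|_{L^2}$ for $p\in\mathcal H_l$ and $r\ge2$. By Minkowski's and Markov's inequalities, a given condition fails with probability at most $(r^l/R)^{r/2}$. For $r=2\log d$ this is smaller than any power of $d$. A union bound completes the proof. $\square$

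*Lemma 3.2.* Given $O'u_i$, the point $O'u_j$ is uniform among the points of $\mathbb S$ having inner product $u_i'u_j$ with it. By the Funk–Hecke formula, averaging over this set multiplies $\mathcal H_l$ by $G_l(u_i'u_j/d)$. This gives the identity, and the inequality follows from the definition of $\Lambda_l$. $\square$

### Proof of Theorem 4.1

We work along an arbitrary sequence $Q=Q_d$, which gives uniformity in $Q$. Let $\mathcal X$ be generated by all the $u_i$, the positions of the outliers and their responses. Then $O$ is independent of $\mathcal X$, and the accepted set is $\mathcal X$-measurable. By Lemma 3.1 we may assume that it contains all regular points.

Let $\alpha$ be the fraction of regular points, and let $n\nu_h$ be the number of accepted outliers in slice $h$. Then $\alpha\to1-\varepsilon$ and $\sum_h\nu_h\le\varepsilon+o_P(1)$. Put

$$z_i=B'u_i,\qquad m_h^\nu=(1-\varepsilon)f_h+\nu_h .$$

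For a regular point, $(z_i,y_i)$ converges in law to the distribution with density $f_h$ relative to $\gamma$, and $z_i$ has bounded moments of every order.

We write $X\approx Y$ if, for some $c>0$, the difference has norm at most $d^{-c}$ with probability tending to one. Factors $\widetilde O(1)$ preserve this relation. The proof rests on four lemmas.

**Lemma A.1** *If $J$ is large enough, then $\widehat B_0\widehat B_0'\approx\Pi$.*

*Proof. (i) The tensors.* Let $2\le l\le k+1$, and split $T=T_{l,h}$ into its regular and outlying parts, $T^{\rm in}+T^{\rm out}$. We have $\langle Y_l(u),Y_l(\tilde u)\rangle=c_lG_l(u'\tilde u/d)$ with $c_l\le d^l$. By Lemma 3.1, both $|T|^2$ and $|T^{\rm out}|^2$ are $\widetilde O(1+d^l/n)$.

Moreover, $E(|T^{\rm out}(b_j)|^2\mid\mathcal X)=|T^{\rm out}|^2/d$. Thus $T^{\rm out}\approx T^\perp$ in Frobenius norm, where $T^\perp$ is $T^{\rm out}$ with every index projected onto the orthogonal complement of $B$.

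For uniform $u$ and any tensor $A$,

$$E\langle Y_l(u),A\rangle^2\le(c_l/N_l)|A|^2=O(|A|^2).$$

Hence the mean $X=E\{1(y=h)Y_l(u)\mid B\}$ of a regular summand is bounded. The unfolded summands have norm at most $d^{l/2}$ and matrix variance $O(d^{l-1})$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\|T^{\rm in}-\alpha X\|=O_P\big(\sqrt{d^{l-1}\log d/n}+d^{l/2}\log d/n\big)\approx0 .$$

The tensor $X$ is invariant under the orthogonal maps that fix $B$. Its polynomial therefore has the form $p(B'x)+|x|^2\tilde p(x)$. So $X$ is the traceless part of $B^{\otimes l}C^d_{l,h}$ for some tensor $C^d_{l,h}$ on $\mathbb R^K$. Removing the traces adds terms $O(d^{-j})\operatorname{Sym}(\operatorname{tr}^j(B^{\otimes l}C^d_{l,h})\otimes I^{\otimes j})$ with $j\geq1$, of relative norm $O(d^{-1/2})$.

For a unit vector $v$, $\langle Y_l(u),v^{\otimes l}\rangle$ is a monic Gegenbauer polynomial in $v'u$, whose coefficients tend to those of $He_l$. Thus $C^d_{l,h}\to C_{l,h}$. Altogether, in operator norm,

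$$T_{l,h}\approx\alpha B^{\otimes l}C^d_{l,h}+T^\perp_{l,h}.\tag{A.2}$$

*(ii) The space $\mathcal V$.* The two terms in (A.2) are orthogonal in every index. Therefore

$$M_1\approx B\Gamma_1B'+\Xi_1,\qquad \Xi_1=\sum_{l=2}^k\sum_h[T^{\rm out}_{l,h}][T_{l,h}^{\rm out}]',\qquad \Xi_1B\approx0 .$$

By (R2), $\Gamma_1$ has a positive definite limit. The traces of $M_1$ and $\Xi_1$ are $\widetilde O(1)$, so $\dim\mathcal V=\widetilde O(1)$. Projecting $M_1B\approx B\Gamma_1$ onto $\mathcal V^\perp$, where $M_1$ has norm at most $1/\log d$, shows that $P_{\mathcal V}B\approx B$.

Let $\mathcal W$ be spanned by the eigenvectors of $\Xi_1$ with eigenvalues at least $d^{-1/2}$. This space is $\mathcal X$-measurable and has dimension $\widetilde O(\sqrt d)$. A unit vector $e\in\mathcal V$ can be written as $M_1\tilde e$ with $|\tilde e|\le\log d$. If $B'e\approx0$, then $\Gamma_1B'\tilde e\approx0$ and $e\approx\Xi_1\tilde e$. Hence

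$$B'e\approx0\quad\Longrightarrow\quad e\approx P_{\mathcal W}e.\tag{A.3}$$

*(iii) Separation.* Choose a space $\mathcal U$ orthogonal to $B$, independently of the $\xi_j$, with $P_{\mathcal V}\approx\Pi+P_{\mathcal U}$. Since $k+1\le2k$, the moment bound of Lemma 3.1 and polarization show that $T_{l,h}$ and $T^{\rm out}_{l,h}$ are $\widetilde O(1)$ as multilinear forms. On spaces of dimension $\widetilde O(1)$, the tensor norms are equivalent up to factors $\widetilde O(1)$.

By (A.2), $T^{\mathcal V}_{l,h}$ is therefore $\approx$ the sum of $\alpha B^{\otimes l}C^d_{l,h}$ and the projection of $T^{\rm out}_{l,h}$ onto $\mathcal U$. As $l\ge3$, cross terms again vanish, and

$$M_2\approx B\Gamma_2B'+\Xi_2 .$$

Here $\Xi_2$ is supported on $\mathcal U$. It depends on the $\xi_j$ only through $P_{\mathcal U}\xi_j$. The matrix $\Gamma_2$ is a homogeneous quadratic function of $\zeta=(B'\xi_1,\dots,B'\xi_K)$, which is independent of $\Xi_2$ given the data and $B$.

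The columns of $\zeta$ almost surely span $\mathbb R^K$. So (R2) implies that $\lambda_{\min}(\Gamma_2)/|\zeta|^2\ge1/\log d$ with probability tending to one. Condition on everything except $|\zeta|^2$. This variable is chi-squared, so it falls into any interval of length $t$ with probability $O(\sqrt t)$.

The matrix $\Xi_2$ has $\widetilde O(1)$ distinct eigenvalues. For a large constant $C$, the spectra of $\Gamma_2$ and $\Xi_2$ are thus at distance at least $(\log d)^{-C}$, with probability tending to one.

A unit eigenvector $e$ of $M_2$ with eigenvalue $\lambda$ satisfies

$$(\Gamma_2-\lambda)B'e\approx0,\qquad(\Xi_2-\lambda)(I-\Pi)e\approx0 .$$

It follows that either $e\approx\Pi e$ or $B'e\approx0$, uniformly over the basis. Since $P_{\mathcal V}B\approx B$, exactly $K$ basis vectors are of the first kind.

*(iv) Selection.* Write a candidate as $F=(F_1,F_2)$ according to these two kinds. Then $F_1\approx BU_1$ for some $U_1$ with orthonormal columns. By (A.3), the columns of $F_2$ are $\approx$ unit vectors in $\mathcal W$. For each $j$, the integral $\int\varphi_j\,d\mu_F$ is $\widetilde O(1)$-Lipschitz in $F$, by Lemma 3.1. The same holds for its regular and outlying parts.

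For the regular part, Hoeffding's inequality and a net of size $e^{O(d\log d)}$ give convergence to the expectation, uniformly in $F$. This part is therefore within $o_P(1)$ of a measure $\mu_1(dt_1,h)\gamma(dt_2)$, where $\mu_1$ is $1-\varepsilon$ times the law of $(U_1'Z,y)$.

For the outlying part, condition on $\mathcal X$, replace $F_1$ by $BU_1$, and fix $U_1$ and unit columns $F_2$ in $\mathcal W$. A $\lambda$-Lipschitz function of $B$ deviates from its mean by more than $t$ with probability at most $2\exp(-cdt^2/\lambda^2)$; see Meckes (2019). A net of size $\exp\widetilde O(\sqrt d)$ makes the resulting convergence uniform in $(U_1,F_2)$. For each fixed $u_i$, the vector $U_1'B'u_i$ is asymptotically standard normal. So this part is within $o_P(1)$ of $\gamma(dt_1)\mu_2(dt_2,h)$, where $\mu_2$ has mass $\sum_h\nu_h$.

Thus $\delta(\mu_F,\mathcal D)=o_P(1)$, uniformly over the candidates with $F_2$ nonvoid. For the remaining candidate, $\mu_F$ is within $o_P(1)$ of $m_h^\nu(Ut)\gamma(dt)$ for some orthogonal $U$.

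The measures of the latter form with $\sum\nu_h\le\varepsilon$ constitute a $\delta$-compact set, and so does $\mathcal D$. Suppose that the two sets intersect. Then, for some orthogonal splitting,

$$(1-\varepsilon)f_h+\nu_h=a_h(z_1)+c_h(z_2),\qquad a_h,c_h\ge0,\quad\sum_hEc_h\le\varepsilon .$$

Averaging over one variable shows that $a_h$ and $c_h$ have continuous versions. Hence

$$(1-\varepsilon)f_h=(1-\varepsilon)\inf_{z_2}f_h+(c_h-\inf c_h).$$

This gives $(1-\varepsilon)s\le\varepsilon$, contrary to the assumption. The two sets therefore have positive distance, and step 4 selects the correct candidate when $J$ is large. $\square$

The space $\Psi_d$ is rotation invariant. Rotating the columns of $\widehat B_0$ thus rotates $\widehat\psi$ and all iterates correspondingly, without changing their column spaces. We may assume that $B'\widehat B_0$ is symmetric and positive definite, so that $\widehat B_0\approx B$. For $\psi=(\psi_1,\dots,\psi_H)$ define

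$$v_\nu(\psi)=\sum_hE\,m_h^\nu|\psi_h|^2,\qquad A(\psi)=(1-\varepsilon)\sum_hE\,\nabla f_h\,\psi_h',$$

all functions being evaluated at $Z$.

**Lemma A.2** *Let $J$ be large, and let $\psi^\nu$ minimize $v_\nu$ over $\Psi_d^{KH}$ subject to $A(\psi)=I_K$. Then $\psi^\nu$ is $\mathcal X$-measurable with bounded coefficients, $v_\nu(\psi^\nu)\le V_k+\eta+o_P(1)$, and the coefficients of $\widehat\psi-\psi^\nu$ are $o_P(1)$.*

*Proof.* For $q$ as in Definition 2.1, put $\psi_h^*=\mathcal I_k(q)^{-1}g_h/m_h$. By the normal equations for $r_h$, this function is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $k-1$. It follows that

$$A(\psi^*)=I_K,\qquad v_{\varepsilon q}(\psi^*)=\operatorname{tr}\mathcal I_k(q)^{-1}\le V_k.$$

Every $\nu\geq0$ with $\sum\nu_h\le\varepsilon$ satisfies $\nu\le(1+\eta')\varepsilon q$ for some such $q$, where $\eta'>0$ is arbitrary. Then $v_\nu(\psi^*)\le(1+\eta')V_k$.

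The functions $p(z)e^{-|z|^2/4}$ are dense in $L^2(\gamma)$. So we can approximate $\psi^*$ by them while keeping the finitely many linear constraints exactly. By compactness in $\nu$, one value of $J$ gives $v_\nu<V_k+\eta$ for all these $\nu$.

As $d\to\infty$, the constraints (4.1), divided by $d$, converge to orthogonality in $L^2(\gamma)$. The limiting constraints have full rank for $J\ge k-1$, so $\Psi_d$ converges to the corresponding subspace. The map $A$ is onto there, since $I_K$ is in its range and $\psi$ may be multiplied by any matrix. The form $v_\nu$ is positive definite on our finite dimensional space, uniformly in $\nu$, because its elements are analytic and each $f_h$ is positive on an open set. The minimizer is therefore bounded, satisfies the stated inequality, and is stable under perturbations $o(1)$ of $v_\nu$ and $A$.

For any fixed bounded Lipschitz function $\phi$,

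$$\operatorname{Ave}1\{y_i=h\}\phi(z_i)=E\,m_h^\nu\phi+o_P(1).$$

For the regular points this is the law of large numbers. For the outliers, Lemma 3.2 bounds the conditional variance by $\widetilde O(1/d)$. Replacing $z_i$ by $\hat z_i$ makes a difference $\approx0$. Gaussian integration by parts gives

$$\sum_hE\,m_h^\nu(Z\psi_h'-\nabla\psi_h)=A(\psi).$$

Hence the minimization in step 5 is an $o_P(1)$ perturbation of the one defining $\psi^\nu$. $\square$

Put $u_{i\perp}=(I-\Pi)u_i$ and $S_\psi=\operatorname{Ave}u_{i\perp}\psi_{y_i}(z_i)'$, so that $S(B)=S_{\widehat\psi}$.

**Lemma A.3** *There are events in $\mathcal X$ with probability tending to one on which, uniformly over $\psi\in\Psi_d^{KH}$ with bounded coefficients,*

$$E(|S_\psi|^2\mid\mathcal X)\le\frac dn\{v_\nu(\psi)+o(1)\}.$$

*Proof.* Use the coordinates $O'u=(z,t)$, with $t\in\mathbb R^{d-K}$. An outlier in slice $h$ contributes the function $t\psi_h(z)'$.

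Given $z$, the vector $t$ is uniform on a sphere of squared radius $d-|z|^2$. For any polynomial $p$ of degree at most $k$, the conditional mean $E(t_jp\mid z)$ is therefore $d-|z|^2$ times a polynomial in $z$ of degree at most $k-1$. By (4.1), the function $t\psi_h(z)'$ has no harmonic component of degree at most $k$.

Given $\mathcal X$ and $O$, the regular responses are independent, with probabilities depending only on $z_i$. Split each regular summand into its conditional mean $\bar F(z,t)$ and a centred remainder. The remainders are uncorrelated with each other and with all other terms.

Apply the identity in Lemma 3.2 to the conditional means and the outliers together. For degrees above $k$, use $\Lambda_l\le1+o(1)$. Degree zero is absent because $\bar F$ is odd in $t$. A degree $1\le l\le k$ involves only regular points and contributes

$$\|\bar F_l\|^2\sum_{i,j\text{ regular}}G_l(u_i'u_j/d).$$

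The off-diagonal part of this sum has mean zero and variance at most $2n^2/N_l$. So the sum equals $(1+o_P(1))\alpha n$.

In all, $n^2E(|S_\psi|^2\mid\mathcal X)$ is at most $1+o(1)$ times the sum of the second moments of the individual summands. Since $|t|^2\le d$, the claim follows. $\square$

The map $\psi\mapsto S_\psi$ is linear on a space of bounded dimension. Lemmas A.2 and A.3 therefore give

$$S(B)=S_{\psi^\nu}+o_P(\sqrt{d/n})=O_P(\sqrt{d/n}).\tag{A.4}$$

**Lemma A.4** *Fix $c>0$. Uniformly over $\widetilde B$ with orthonormal columns such that $\widehat B_0'\widetilde B$ is symmetric and $\Delta=\widetilde B-B$ satisfies $|\Delta|\le d^{-c}$,*

$$\widetilde B+S(\widetilde B)=B+S(B)+o_P(1)|\Delta| .$$

*Proof.* We first show that, for $\phi\in\Psi_d$ with bounded coefficients and all $a,h$,

$$\operatorname{Ave}1\{y_i=h\}\,\partial_a\phi(z_i)\Big\{u_{i\perp}u_{i\perp}'-\frac{|u_{i\perp}|^2}{d-K}(I-\Pi)\Big\}=o_P(1)\tag{A.5}$$

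in Frobenius norm. By linearity it suffices to treat a basis of $\Psi_d$. The regular summands are independent and centred given $B$, so they contribute $O(d^2/n)$ to the mean square.

For the outliers, the entries of the matrix in braces are harmonics of degree two in $t$. The inner product of a summand with a polynomial of degree at most two is thus a multiple of $E\{(d-|z|^2)^2\partial_a\phi(z)\}$. The density of $z$ is proportional to $(d-|z|^2)^{(d-K-2)/2}$. Integration by parts and (4.1) give

$$E\{(d-|z|^2)^2\partial_a\phi\}=(d-K+2)\,E\{(d-|z|^2)z_a\phi\}=0 .$$

Only degrees $l\ge3$ remain. Lemma 3.2 bounds their mean square by

$$O(d^2/n)\sup_{l\ge3}\Lambda_l=\widetilde O(d^2/n+1/d)=o(1).$$

This proves (A.5).

The symmetric part of $B'\Delta$ is $-\Delta'\Delta/2$. Its antisymmetric part equals that of $(B-\widehat B_0)'\Delta$, because $\widehat B_0'\Delta$ is symmetric. Hence $|B'\Delta|+|\widetilde B'\Delta|\le d^{-c'}|\Delta|$ for some $c'>0$.

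Write $\psi_i=\widehat\psi_{y_i}(z_i)$ and $\nabla\psi_i=\nabla\widehat\psi_{y_i}(z_i)$. Taylor's formula and the moment bound of Lemma 3.1 yield

$$S(\widetilde B)=(I-\widetilde B\widetilde B')\big\{S(B)+B\operatorname{Ave}z_i\psi_i'+\operatorname{Ave}u_iu_i'\Delta\nabla\psi_i\big\}+\widetilde O(|\Delta|^2).$$

We evaluate the three terms up to errors $o_P(1)|\Delta|$. The first is $S(B)$, by (A.4). The second is $-\Delta\operatorname{Ave}z_i\psi_i'$, since $(I-\widetilde B\widetilde B')B=-(I-\widetilde B\widetilde B')\Delta$. In the third we may replace $I-\widetilde B\widetilde B'$ by $I-\Pi$ and $\Delta$ by $(I-\Pi)\Delta$, since $\|\operatorname{Ave}u_iu_i'\|=\widetilde O(1)$. By (A.5) and the boundedness of $(1+|z|^2)\nabla\widehat\psi_h(z)$, it then equals $\Delta\operatorname{Ave}\nabla\psi_i$.

Finally, $\operatorname{Ave}(z_i\psi_i'-\nabla\psi_i)=I_K+o_P(1)$, by the constraint in step 5 and $\widehat B_0\approx B$. $\square$

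We can now finish the proof. The orthonormalization in step 5 maps a matrix with column space projection $P$ to $P\widehat B_0(\widehat B_0'P\widehat B_0)^{-1/2}$. This map fixes $B$ and is Lipschitz near $B$, with a constant $C$ independent of $d$.

Put $\Delta_t=\widehat B_t-B$. By Lemmas A.1 and A.4, with probability tending to one, all iterates stay in a ball $|\Delta|\le d^{-c}$ and satisfy

$$|\Delta_{t+1}|\le C|S(B)|+\tfrac12|\Delta_t|.$$

At $t=\lceil\log_2n\rceil$ we thus have $|\Delta_t|=O_P(\sqrt{d/n})$. The matrix $\widehat B_t+S(\widehat B_t)$ has singular values at least one, because $S(\widehat B_t)$ is orthogonal to $\widehat B_t$. One more application of Lemma A.4, together with (A.4), gives

$$\sqrt L=|(I-\Pi)\widehat B_{t+1}|\le|S(B)|+o_P(1)|\Delta_t|\le|S_{\psi^\nu}|+o_P(\sqrt{d/n}).$$

Since $\psi^\nu$ is $\mathcal X$-measurable, Lemmas A.2 and A.3 imply $\limsup E\min\{nL/d,\tau\}\le V_k+\eta$. $\square$
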